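# An Unbeatable Arm Is Not Enough: Bandits with Switching Costs under a Self-Bounding Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Amir, Azov, Koren and Livni gave a best-of-both-worlds bound of $\tilde O(\min\{1/\Delta^2,T^{2/3}\})$ for stochastically constrained bandits with switching costs. We ask whether it extends to the self-bounding regime. There the losses may react to the learner, but no sequence of plays gets ahead of an unknown arm $i^\star$, and deviations from that arm cost at least $\Delta$ on average.

The bound extends only for two arms. For every fixed number of arms $K$, the minimax switching cost regret against $i^\star$ is
$$\tilde\Theta\big(\min\{1/\Delta^2,\;T^{1-1/(2K-1)}\}\big).$$
We also determine the trade-off with the oblivious regime. Insisting on $\tilde O(T^{2/3})$ oblivious regret raises the worst-case exponent to exactly $1-1/(3K-3)$. The original rates are recovered for every $K$ when $i^\star$ is best in each round, although mini-batching can then have linear regret.

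## 1 Introduction

In the multi-armed bandit problem, a learner picks one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. Best-of-both-worlds algorithms [7, 15] aim to match the adversarial minimax rate while having logarithmic regret on easy instances.

The accepted notion of an easy instance has widened over time. It began with i.i.d. losses and was extended to *stochastically constrained* losses [15], whose means move while their gaps stay fixed. Zimmert and Seldin [16] then isolated the property that their analysis of Tsallis-INF needs. This is the *self-bounding constraint*: regret is at least $\Delta$ times the number of deviations from a distinguished arm. Without switching costs, all three notions lead to the same rates.

With a unit cost per switch, the oblivious minimax rate is $\tilde\Theta(K^{1/3}T^{2/3})$ [4, 10], and Gan [12] recently found its exact logarithmic factor. Rouyer, Seldin and Cesa-Bianchi [13] gave the first best-of-both-worlds bound in this setting. Amir et al. [3] improved the stochastically constrained rate to $\tilde O(\min\{1/\Delta^2,T^{2/3}\})$ and proved a matching lower bound for two arms. Their key observation is that the number of switches is at most about the regret divided by $\Delta$. This uses nothing but the self-bounding constraint, so it is natural to expect their theorem to hold under that constraint alone.

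We show that it does not, and we find the correct rates. The exponent of $T$ depends on the number of arms and tends to one. For $K\ge3$, no algorithm is optimal in both the self-bounding and the oblivious regime. We give an algorithm that attains every point of the optimal trade-off up to logarithmic factors. To our knowledge, no sublinear gap-free upper bound was known under this constraint, and no lower bound above $T^{2/3}$.

## 2 Setup and Background

In round $t$ the environment chooses a distribution for $\ell_t\in[0,1]^K$, with mean $\mu_t$, as a function of past actions and losses. The learner chooses $I_t$, independently of $\ell_t$ given the past, and observes $\ell_t(I_t)$. The regret against arm $j$ is
$$r_t(j)=\sum_{s\le t}\big(\mu_s(I_s)-\mu_s(j)\big).$$
We write $\Lambda=\ln T$.

**Oblivious regime.** All the distributions are fixed in advance. This includes arbitrary deterministic sequences.

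**Dominant-arm regime.** There are an arm $i^\star$ and numbers $\Delta_j\ge0$ with $\mu_t(j)-\mu_t(i^\star)\ge\Delta_j$ for all $j\neq i^\star$, after every history. Equality gives the stochastically constrained regime. We put $\Delta_{\min}=\min_{j\ne i^\star}\Delta_j$.

**Self-bounding regime.** For $\Delta\in[0,1]$, an environment is *$\Delta$-self-bounding* if there is an arm $i^\star$ such that, after every history,
$$r_t(i^\star)\ \ge\ \Delta\cdot\#\{s\le t: I_s\ne i^\star\}.\tag{1}$$
For $\Delta=0$, this says that no sequence of plays ever beats $i^\star$.

Condition (1) is the pathwise form of the constraint in [16], with corruption level zero. It implies their constraint, so our lower bounds also hold under their definition. Our upper bounds use the pathwise form. When $\mu_t$ is a function of past actions alone, (1) is equivalent to requiring the inequality in expectation, at time $T$, for every learner. To see this, consider learners that play a fixed sequence and then stay on $i^\star$.

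### 2.1 Multi-Armed Bandits with Switching Cost

Let $I_0=1$, $\sigma_t=\mathbf 1\{I_t\ne I_{t-1}\}$ and $S_t=\sum_{s\le t}\sigma_s$. We consider the switching cost regret against $i^\star$ and the switching cost pseudo-regret:
$$\mathcal R^\star_T=\mathbb E[r_T(i^\star)+S_T],\qquad \overline{\mathcal R}_T=\max_j\mathbb E[r_T(j)+S_T].$$
They coincide when $i^\star$ is dominant. We write $\overline{\mathcal R}^\lambda_T$ when $S_T$ is replaced by $\lambda S_T$.

**Known bounds.** The switch-counting argument of [3] shows that plain Tsallis-INF has $\overline{\mathcal R}_T=O(K\Lambda/\Delta^2)$ under (1). This is vacuous for $\Delta\le T^{-1/2}$. An unrestricted adaptive adversary forces linear regret by penalizing the arm played last [2, Appendix A], but that adversary violates (1). Exponents that depend on $K$ also occur, for a different reason, in i.i.d. bandits with a constant switching budget [14].

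## 3 Main results

The notation $O_K,\Omega_K,\Theta_K$ hides factors that depend only on $K$. Statements using it assume that $T$ is large enough in terms of $K$.

**Theorem 1.** *Let $n$ be an integer with $T^{2/3}\Lambda^{1/3}\le n\le T/2$. Algorithm 2 with budget $n$, which knows neither the regime nor $\Delta$, has all of the following guarantees.*

- *In the oblivious regime, $\overline{\mathcal R}_T=O_K(n)$.*
- *In every self-bounding environment, $\mathcal R^\star_T=O_K\big(n+T(\Lambda/n)^{1/(2K-2)}\big)$.*
- *In every $\Delta$-self-bounding environment with $\Delta^2>c_K\Lambda/n$, we have $\mathcal R^\star_T=O_K(\Lambda/\Delta^2)$. Here $c_K$ depends only on $K$.*

*In particular, the choice $n=\lceil T(\Lambda/T)^{1/(2K-1)}\rceil$ gives*
$$\mathcal R^\star_T=O_K\Big(\min\Big\{\frac{\Lambda}{\Delta^2},\ T\Big(\frac{\Lambda}{T}\Big)^{1/(2K-1)}\Big\}\Big).$$

The next theorem shows that both the minimax rate and the trade-off are tight up to logarithmic factors.

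**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all $K\ge2$, all $T\ge10^4K^4$ and every randomized learner.*

1. *For each $\Delta\le 1/(32K)$, some $\Delta$-self-bounding environment gives*
$$\mathcal R^\star_T\ge \frac c{K^2}\min\big\{1/\Delta^2,\ T^{1-1/(2K-1)}\big\}.$$
2. *Suppose that $\overline{\mathcal R}_T\le n$ throughout the oblivious regime, for an integer $1\le n\le T$. Then for each $\Delta\le1/(46K\sqrt n)$, some $\Delta$-self-bounding environment gives*
$$\mathcal R^\star_T\ge \frac c{K^2}\,T\,n^{-1/(2K-2)}.$$

Thus, for $\frac23\le\alpha\le\frac{2K-2}{2K-1}$, the best self-bounding exponent compatible with oblivious exponent $\alpha$ is $1-\alpha/(2K-2)$. With only $\lceil\ln T\rceil$ arms, the worst-case regret is already $\Omega(T/\log^2T)$.

To compare with [3], take $K=3$ and require oblivious regret $\tilde O(T^{2/3})$. The rate $\tilde O(1/\Delta^2)$ is attainable down to $\Delta\approx T^{-1/3}$, where it equals about $T^{2/3}$. In [3] the rate levels off at this point. Here it jumps to $T^{5/6}$ as $\Delta$ decreases by a polylogarithmic factor.

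Competing with every arm changes the exponent once more.

**Theorem 3.** *The minimax value of $\overline{\mathcal R}_T$ over $0$-self-bounding environments is $\Omega_K(T^{1-1/(2K+1)})$ and $O_K\big(T(\Lambda/T)^{1/(2K+1)}\big)$.*

The optimal worst-case exponents in the self-bounding regime are therefore as follows.

| Objective | $K=2$ | $K=3$ | $K=4$ | General $K$ |
|---|---|---|---|---|
| $\mathcal R_T^\star$ | $2/3$ | $4/5$ | $6/7$ | $1-\frac1{2K-1}$ |
| $\mathcal R_T^\star$, given oblivious regret $\tilde O(T^{2/3})$ | $2/3$ | $5/6$ | $8/9$ | $1-\frac1{3K-3}$ |
| $\overline{\mathcal R}_T$ | $4/5$ | $6/7$ | $8/9$ | $1-\frac1{2K+1}$ |

These exponents arise because (1) is cumulative. If $i^\star$ is best in every round, the bounds stated in [3] can be attained against adaptive losses.

**Theorem 4.** *Let $\sqrt{K/T}\le\lambda\le T$. One algorithm has $\overline{\mathcal R}^\lambda_T=O((\lambda K)^{1/3}T^{2/3})$ in the oblivious regime, and in the dominant-arm regime it has*
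$$\overline{\mathcal R}^\lambda_T=O\Big(\min\Big\{\Big(\frac\lambda{\Delta_{\min}}+1\Big)\sum_{j\ne i^\star}\frac{\Lambda}{\Delta_j},\ (\lambda K)^{1/3}T^{2/3}\Big\}\Big).$$

This requires a change to the algorithm of [3]. Their definition of the stochastically constrained regime allows dependence on past actions, whereas their mini-batched second phase needs oblivious losses.

**Proposition 5.** *For $K=3$ and $\lambda=1$, there is an adaptive stochastically constrained environment in which the algorithm of [3] has regret $T/4-O(T^{2/3})$.*

Their guarantee for oblivious stochastically constrained losses is unaffected. Theorem 4 and Proposition 5 are proved in Appendix B.

## 4 Algorithm

View $r_t(i^\star)$ as a surplus that the environment has collected and may spend. Against a learner with $N$ switches, a surplus $u$ pays for a surcharge of about $u/N$ on whichever arm the learner holds. Over $T$ rounds, this surcharge raises the regret against every *other* arm by about $uT/N$. So a learner can rule out the arm it holds by gaining more than $u$ over it, but doing so may multiply the surplus by $T/N$. Statistical error supplies an initial surplus of $\sqrt N$, and $K-1$ arms may have to be ruled out. Balancing $\sqrt N(T/N)^{K-1}$ against $N$ gives the exponent in Theorem 1.

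The basic subroutine holds an incumbent arm and challenges it at random times, as in label-efficient prediction [9]. Its score $Z$ estimates how much the challenges have gained over the incumbent.

> **Algorithm 1: Hold$(a,x,\theta)$**, where $a$ is an arm or the symbol *float*.
>
> 1. Set $q=x/T$ and $Z=0$. Start a new copy of Exp3.P [5] with horizon $2x$ and confidence $T^{-5}$, restarting it if its horizon is exhausted. Let $p$ denote its current distribution.
> 2. If $a$ is an arm, the incumbent $a_t$ is always $a$. If $a$ is *float*, draw the incumbent from $p$ at the start and again after each update of $p$.
> 3. In each round, draw $J_t\sim p$ and $B_t\sim\mathrm{Bernoulli}(q)$ independently.
>    - If $B_t=0$, play $a_t$ and add $\frac q{1-q}\ell_t(a_t)$ to $Z$.
>    - If $B_t=1$ (a *challenge*), play $J_t$, subtract $\ell_t(J_t)$ from $Z$, and update Exp3.P.
> 4. Return as soon as $Z\ge\theta$.

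For a large absolute constant $c_0$, define
$$w(x)=c_0\sqrt{Kx\Lambda},\qquad u_t=c_0K\sqrt{t\Lambda},\qquad \theta_0=2Ku_n+2w(n),$$
$$N=\max\Big\{n,\ \big\lceil 6T(\theta_0/n)^{1/(K-1)}\big\rceil\Big\},\qquad \theta_k=\frac{6\theta_0T}{n}\Big(\frac{3T}N\Big)^{k-1}\quad(k\ge1).$$

> **Algorithm 2: Hold and Challenge**, with budget $n$. Play stops at round $T$.
>
> 1. Set $\mathcal A=[K]$ and $\hat r=0$. While $t\le n$ and $|\mathcal A|\ge2$:
>    - play $I_t$ uniformly from $\mathcal A$;
>    - add $\ell_t(I_t)(1-|\mathcal A|\mathbf 1\{I_t=j\})$ to $\hat r(j)$ for each $j\in\mathcal A$;
>    - remove from $\mathcal A$ every $j$ with $\hat r(j)<-u_t$.
> 2. If $|\mathcal A|=1$, run Tsallis-INF on all arms until it has made $n$ switches. Otherwise remove an arm $a$ from $\mathcal A$ and run Hold$(a,n,\theta_0)$.
> 3. Run Hold$(\textit{float},n,\theta_0)$.
> 4. List $\mathcal A$ as $b_1,\dots,b_m$. Run Hold$(b_k,N,\theta_k)$ for $k=1,\dots,m-1$. Then play $b_m$ in all remaining rounds.

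The switch counter in Step 2 is taken from [3]. Step 3 is a regime test in the spirit of [7]. With high probability it never ends on oblivious losses, so the larger budget $N$ is spent only against an adaptive environment.

## 5 Proofs

### 5.1 Technical Preliminaries

We use Azuma's inequality and three published results. The first two hold against adaptive adversaries.

**Tsallis-INF** [16, Theorem 1]. Over $h\le T$ rounds, its pseudo-regret $R$, without switching costs, is at most $4\sqrt{Kh}+1$. Suppose also that $R\ge\sum_t\sum_{j\ne i^\star}\Delta_j\mathbb P(I_t=j)-C$, where all $\Delta_j\in(0,1]$ and $C\geq 0$. Then $R=O(\sum_{j\ne i^\star}\Lambda/\Delta_j+C)$. The first bound also covers a run that is stopped early, by setting all later losses to zero.

**Exp3.P** [6, Theorem 3.2]. When tuned for horizon $h$ and confidence $\delta$, its realized regret is at most $5.15\sqrt{hK\ln(K/\delta)}$ with probability at least $1-\delta$.

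**Freedman's inequality** [11]. Consider a martingale started at zero, with increments bounded by $b$ and total conditional variance at most $V$. It ever reaches absolute value $v$ with probability at most $2\exp(-v^2/(2V+2bv/3))$.

### 5.2 Proof of Theorem 1

We first analyze the subroutine and Step 1.

**Lemma 6.** *Let $T^{2/3}\le x\le T/2$ and $\theta\ge w(x)$. A call to Hold$(a,x,\theta)$ makes at most $2x+1$ switches in expectation. Given any history before the call, the following hold with probability at least $1-T^{-2}$.*

1. *At every time during the call, each $r(j)$ has increased by at most $2\theta T/x$.*
2. *Suppose that (1) holds, $a=i^\star$, and $r(i^\star)+w(x)<\theta$ when the call starts. Then the call never returns, and $r_T(i^\star)<\theta$.*
3. *If the environment is oblivious and $a$ is float, the call never returns.*

**Proof.** Switches occur only in the first round, at a challenge, or just after a challenge. This gives the first claim.

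For the rest, let the subroutine run to time $T$ without returning. The actual call is a prefix of this run. Put $v=w(x)/4$. With sums over a prefix, define
$$F(j)=\sum_t\big(\mu_t(a_t)-\mu_t(j)\big),\qquad G=\sum_tB_t\big(\mu_t(a_t)-\mu_t(J_t)\big),\qquad H(j)=\sum_tB_t\big(\ell_t(J_t)-\ell_t(j)\big).$$
The increase in $r(j)$ is exactly $F(j)-G$.

Both $Z-G$ and $qF(j)-G-H(j)$ are martingales. Their increments are at most $2(B_t+q)\le3$ in absolute value, and have conditional second moment at most $10q$. So Freedman's inequality applies with $V=10x$.

There are at most $2x$ challenges, except with probability $e^{-x/3}$. The challenge rounds form an adaptive bandit game for Exp3.P. Apply its guarantee to each prefix of that game, padded with zero losses. For large $c_0$, a union bound shows that with probability at least $1-T^{-2}/2$, for all prefixes and all $j$,
$$|Z-G|\le v,\qquad qF(j)\le G+H(j)+v\le G+2v.\tag{2}$$

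*Part 1.* The increments of $Z$ are at most one, so $G\le\theta+1+v$ during the call. By (2),
$$F(j)-G\le(1/q-1)G+2v/q\le(\theta+1+3v)/q\le2\theta/q.$$

*Part 2.* Let $r_0$ be the starting value of $r(i^\star)$. Here $F(i^\star)=0$, so the current value is $r_0-G$. Condition (1) gives $G\le r_0$, and hence $Z\le r_0+v<\theta$. Also (2) gives $-G\le2v$, so $r_T(i^\star)\le r_0+2v<\theta$.

*Part 3.* Condition on all the coins $B_t$. At each challenge, given the history through the previous challenge, $a_t$ and $J_t$ have the same distribution. Since $\mu_t$ is deterministic, $G$ is a martingale indexed by the challenges, with increments in $[-1,1]$. By Azuma's inequality, $G\le v$ throughout the first $2x$ challenges, except with probability $T^{-2}/2$. Then $Z\le2v<\theta$. ∎

**Lemma 7.** *Step 1 never empties $\mathcal A$. Let $\tau$ be its length. Under (1), with probability at least $1-T^{-2}$, the arm $i^\star$ remains in $\mathcal A$ and*
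$$r_\tau(i^\star)\le2Ku_\tau,\qquad \tau\le D:=36c_0^2K^4\Lambda/\Delta^2,$$
*where $D=\infty$ if $\Delta=0$.*

**Proof.** Freeze $\hat r(j)$ when $j$ is removed. The updates in each round sum to zero, so $\sum_{j\in[K]}\hat r(j)=0$ at all times. Only arms with negative estimates are removed, so some arm survives.

Until $i^\star$ is removed, $\hat r(i^\star)-r(i^\star)$ is a martingale with increments bounded by $K$. Each round of Step 1 avoids $i^\star$ with probability at least $1/2$. By Azuma's inequality, with the stated probability, at all these times
$$|\hat r_t(i^\star)-r_t(i^\star)|\le u_t,\qquad\#\{s\le t:I_s\ne i^\star\}\ge t/2-u_t.$$
Since $r_t(i^\star)\ge0$, the arm $i^\star$ is never removed.

Every estimate, frozen or not, is at least $-u_\tau-K$. The estimates sum to zero, so
$$r_\tau(i^\star)\le(K-1)(u_\tau+K)+u_\tau\le2Ku_\tau.$$
Now (1) gives $\Delta(\tau/2-u_\tau)\le2Ku_\tau$. Hence $\Delta\tau\le6Ku_\tau$, which is $\tau\le D$. ∎

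We turn to the theorem. We have $\theta_0=O_K(\sqrt{n\Lambda})$ and $n^3\ge T^2\Lambda$. Together with the definition of $N$, this gives
$$\theta_0T/n=O_K(n),\qquad\theta_{K-1}\le N=O_K\big(n+T(\Lambda/n)^{1/(2K-2)}\big).\tag{3}$$
Also $N\le T/2$ for large $T$. The failure events of Lemmas 6 and 7 contribute $O_K(1)$ to any expected cost, so we disregard them.

Step 1 costs at most $2n$, counting both regret and switches. By the Tsallis-INF bound, Lemma 6 and (3), Steps 2 and 3 each have expected cost $O_K(n)$ against any fixed arm, conditionally on being reached.

*Oblivious regime.* By Lemma 6(3), Step 4 is not reached. The total is $O_K(n)$.

*Self-bounding regime, gap-free bound.* If Step 1 ends with $\mathcal A=\{i^\star\}$, then Step 4 costs at most one switch, and the total is $O_K(n)$.

Otherwise Lemma 7 gives $r(i^\star)+w(n)<\theta_0$ at the start of Step 2. If Step 2 holds $i^\star$, then Lemma 6(2) gives $r_T(i^\star)<\theta_0$. If it holds another arm, then Lemma 6(1) gives $r(i^\star)<5\theta_0T/n$ throughout Steps 2 and 3. Since $w(N)\le w(n)T/n\le\theta_0T/n$, the inequality
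$$r(i^\star)+w(N)<\theta_k\quad\text{when the turn of $b_k$ begins}\tag{4}$$
holds for $k=1$.

Suppose that (4) holds for $k$ and $b_k\ne i^\star$. By Lemma 6(1), throughout that call,
$$r(i^\star)+w(N)<\theta_k+2\theta_kT/N\le\theta_{k+1}.$$
So (4) persists until the game ends or the turn of $i^\star$ begins. That turn lasts to the end of the game and keeps $r(i^\star)<\theta_k$. This follows from Lemma 6(2) if $k<m$, and is immediate if $k=m$.

Since $m\le K-1$, we obtain $r_T(i^\star)\le\theta_{K-1}\le N$. The expected number of switches is $O(KN)$, and (3) gives the claimed bound.

*Self-bounding regime, large gap.* Take $c_K=36c_0^2K^4$, so that $D<n$. Step 1 then ends at a time $\tau\le D$ with $\mathcal A=\{i^\star\}$, and
$$C:=r_\tau(i^\star)\le2Ku_D=\Delta D/3.$$
Condition on this history. Let $Y$ count the deviations from $i^\star$ that Tsallis-INF would make if it ran to the end of the game. By (1), its pseudo-regret is at least $\Delta\,\mathbb EY-C$. Its guarantee therefore gives
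$$\Delta\,\mathbb EY=O(K\Lambda/\Delta+C),\qquad\text{so}\qquad\mathbb EY=O(D).$$
Step 2 adds at most $Y$ to $r(i^\star)$ and makes at most $2Y+1$ switches. By Markov's inequality, Step 3 is reached with probability $O(D/n)$. From there the expected cost is $O_K(n)$. The total is $O_K(D)$.

For the final statement of the theorem, the given $n$ balances the two terms of the gap-free bound. When the gap condition fails, $n\le c_K\Lambda/\Delta^2$. ∎

### 5.3 Proof of Theorem 2

Let $L=\lfloor T/K\rfloor$. Call a learner *$n$-quiet* if $\mathbb P(S_L<n)\ge1/2$ when all losses are independent Bernoulli$(1/2)$ variables. The following lemma is proved in Appendix A.

**Lemma 8.** *Let $T\ge10^4K^4$, let $1\le n\le2T$ be an integer, and let $\Delta\le1/(32K\sqrt n)$. Each conclusion below holds in some $\Delta$-self-bounding environment.*

1. *If the learner is not $n$-quiet, then $\mathcal R_T^\star\ge n/4$.*
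2. *If it is $n$-quiet, then $\mathcal R_T^\star\ge 2^{-11}K^{-2}\,T\,n^{-1/(2K-2)}$.*
3. *If it is $n$-quiet, then $\overline{\mathcal R}_T\ge\dfrac{T}{512K^2\rho}-\dfrac T{4\rho^K}$, where $\rho=(4K\sqrt n)^{1/K}$.*

For the first part of the theorem, take
$$n=\big\lfloor\min\{(32K\Delta)^{-2},\ T^{1-1/(2K-1)}\}\big\rfloor\ge1.$$
Then $Tn^{-1/(2K-2)}\ge T^{1-1/(2K-1)}$, so whichever of Lemma 8(1) and 8(2) applies gives the claim.

For the second part, every $r_T(j)$ is zero on Bernoulli$(1/2)$ losses, so $\mathbb ES_T\le n$ there. By Markov's inequality the learner is $2n$-quiet. Apply Lemma 8(2) with $2n$, noting that $32\sqrt2<46$. ∎

### 5.4 Proof of Theorem 3

For the upper bound, set $x=\lceil T(\Lambda/T)^{1/(2K+1)}\rceil$ and $\vartheta_a=2w(x)(3T/x)^{a-1}$. Run Hold$(a,x,\vartheta_a)$ for $a=1,\dots,K$, and stay on one arm if the last call returns.

By Lemma 6(1) and induction, $\max_jr(j)+w(x)$ is below $\vartheta_a$ when call $a$ starts, and below $\vartheta_{a+1}$ throughout it. By Lemma 6(2), call $i^\star$ never returns. Hence
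$$\overline{\mathcal R}_T\le\vartheta_{K+1}+O(Kx)=O_K(x).$$

For the lower bound, take $n=\lceil T^{1-1/(2K+1)}\rceil$ and apply Lemma 8(1) or 8(3). In the second case $\rho=\Theta_K(T^{1/(2K+1)})$, and the subtracted term is of lower order because $K\ge2$. ∎

## 6 Discussion

Without switching costs, it makes no difference to the rates whether an arm is best in every round or merely unbeatable in total. With switching costs, the first assumption gives exponent $2/3$ for every $K$, while the second gives exponents tending to one. An environment that can save the learner's past regret can spend it to make a reluctance to switch expensive.

Our upper bounds use (1) on every history.

**Open Question 1.** What is the minimax rate for internally randomized environments that satisfy (1) only in expectation, for every learner?

Our gap-free bounds on $\mathcal R_T^\star$ differ by a factor $(\log T)^{1/(2K-1)}$, and we have not optimized the constants in $K$.

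**Open Question 2.** Is this logarithmic factor necessary? How many arms are needed for the regret to be $\Omega(T)$?

## References

1. N. Ailon, Z. Karnin, T. Joachims. Reducing dueling bandits to cardinal bandits. ICML, 2014.
2. J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. COLT, 2018. arXiv:1803.01548.
3. I. Amir, G. Azov, T. Koren, R. Livni. Better best of both worlds bounds for bandits with switching costs. NeurIPS, 2022.
4. R. Arora, O. Dekel, A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
5. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
6. S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Found. Trends Mach. Learn., 2012.
7. S. Bubeck, A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT, 2012.
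8. N. Cesa-Bianchi, O. Dekel, O. Shamir. Online learning with switching costs and other adaptive adversaries. NeurIPS, 2013.
9. N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Minimizing regret with label efficient prediction. IEEE Trans. Inf. Theory, 2005.
10. O. Dekel, J. Ding, T. Koren, Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
11. D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
12. C. Gan. Optimal bandits with switching costs: $(T/\log T)^{2/3}$ regret. arXiv:2611.29438, 2026.
13. C. Rouyer, Y. Seldin, N. Cesa-Bianchi. An algorithm for stochastic and adversarial bandits with switching costs. ICML, 2021.
14. D. Simchi-Levi, Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825.
15. C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
16. J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

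## A Proof of Lemma 8

Use $m=K-1$ for parts 1 and 2, and $m=K$ for part 3. For $k\le m$, stage $k$ consists of rounds $(k-1)L+1,\dots,kL$. Set
$$\varepsilon_1=\frac1{16K\sqrt n},\qquad\rho=(4\varepsilon_1)^{-1/m},\qquad\varepsilon_k=\varepsilon_1\rho^{k-1},\qquad M=\Big\lfloor\frac L{8\rho}\Big\rfloor.$$
Then $2\Delta\le\varepsilon_k\le\varepsilon_m=1/(4\rho)\le1/4$. We have $L\ge T/(2K)$ and $\rho\le6K\sqrt T$, so the assumption on $T$ gives $M\ge1$. Hence $M\ge L/(16\rho)$.

An arm is *heavy* in a completed stage if it was played more than $L/2$ times in that stage. Each stage has at most one heavy arm.

**The environments.** Losses are Bernoulli, with means given by one of two rules:
$$\mathrm{Favor}(i):\quad\mu_t(j)=\tfrac12+\varepsilon_1\big(\mathbf 1\{j\ne i\}-\mathbf 1\{I_{t-1}\ne i\}\big),$$
$$\mathrm{Chase}(\varepsilon):\quad\mu_t(j)=\tfrac12-\varepsilon\,\mathbf 1\{j\ne I_{t-1}\}.$$
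The first rule reveals information only at switches, a principle from [8, 10]. The second is a scaled version of the adversary in [2, Appendix A]. Under Chase$(\varepsilon)$, for every arm $j$,
$$\mu_t(I_t)-\mu_t(j)=\varepsilon\big(\mathbf 1\{j\ne I_{t-1}\}-\sigma_t\big)\ \ge\ \varepsilon\mathbf 1\{I_t\ne j\}-2\varepsilon\sigma_t.\tag{5}$$

Environment $E_i$ uses Favor$(i)$ in stage 1 and Chase$(\varepsilon_k)$ in each stage $k\ge2$. It *retires*, and uses Favor$(i)$ in all later rounds, after the first of these events:

- a stage ends in which $i$ is heavy;
- the learner makes its $M$-th switch after stage 1;
- stage $m$ ends.

**$E_i$ satisfies (1) with $i^\star=i$.** Let $U_t=r_t(i)-\Delta\,\#\{s\le t:I_s\ne i\}$. We claim that during stage $k$, up to retirement,
$$U_t\ge\tfrac{\varepsilon_k}2\,\#\{s\le t\text{ in stage }k:\ I_s\ne i\}.\tag{6}$$
For $k=1$ this follows from $\Delta\le\varepsilon_1/2$.

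Suppose that stage $k\ge2$ begins before retirement. Then $i$ was not heavy in stage $k-1$, so by induction the stage begins with
$$U\ge\varepsilon_{k-1}L/4=\varepsilon_kL/(4\rho)\ge2\varepsilon_kM.$$
By (5), each Chase round changes $U$ by at least $\frac{\varepsilon_k}2\mathbf 1\{I_t\ne i\}-2\varepsilon_k\sigma_t$. At most $M$ of these rounds are switches, which proves (6). After retirement $U$ cannot decrease. So $U_t\ge0$ on every history.

**Change of measure.** Let $\mathbb P_i$ be the law of the actions and observations under $E_i$. We use two auxiliary processes, neither of which retires.

- Under $\mathbb Q_0$, stages $k=2,\dots,m$ use Chase$(\varepsilon_k)$, and all other rounds have all means equal to $1/2$.
- The process $\mathbb Q_i$ is the same, except that it uses Favor$(i)$ in the rounds $t\le L$ with $S_{t-1}<n$.

In a Favor round, the observed loss has mean $1/2$ unless the learner switches. So the conditional observation laws of the two processes differ in at most $n$ rounds. Each such round contributes relative entropy at most $-\frac12\ln(1-4\varepsilon_1^2)\le3\varepsilon_1^2$. The chain rule and Pinsker's inequality give
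$$d_{\rm TV}(\mathbb Q_0,\mathbb Q_i)\le2\varepsilon_1\sqrt n=\frac1{8K}.\tag{7}$$

**Part 1.** Here $\mathbb Q_0(S_L\ge n)>1/2$. During stage 1, $\mathbb P_1$ and $\mathbb Q_1$ agree up to the $n$-th switch. So (7) gives $\mathbb P_1(S_L\ge n)\ge1/4$. Since $r_T(1)\ge0$ under $E_1$, the claim follows.

**A likely event.** Now assume that the learner is $n$-quiet. Let $\tau$ be the earlier of $mL$ and the time of the $M$-th switch after stage 1. Let $W_i$ be the event that $S_L<n$ and that $i$ is not heavy in any of the stages $1,\dots,K-1$ completed by time $\tau$. At most $K-1$ arms are heavy in these stages, so the events $W_i$ cover $\{S_L<n\}$.

When $m=K$, replace each $W_i$ by two events, indexed by $j\in\{1,2\}$. The $j$-th event also requires that $j$ is not heavy in stage $K$, if that stage is completed by time $\tau$.

In either case at most $2K$ events cover $\{S_L<n\}$. One of them, $W$, has $\mathbb Q_0(W)\ge1/(4K)$. Fix its index $i$, and its index $j$ if $m=K$. The event $W$ is determined by the history through $\tau$. On $W$, the processes $\mathbb P_i$ and $\mathbb Q_i$ use the same means through $\tau$. By (7),
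$$\mathbb P_i(W)=\mathbb Q_i(W)\ge\frac1{8K}.$$

**Part 2.** On $W$, either $S_T\ge M$, or $E_i$ completes stage $m$ before retiring and $i$ is not heavy in it. In the second case (6) gives $r_T(i)\ge\varepsilon_mL/4=L/(16\rho)$. The cost $r_T(i)+S_T$ is nonnegative on every history, so
$$\mathcal R_T^\star\ge\frac1{8K}\cdot\frac L{16\rho}\ge\frac T{256K^2\rho}.$$
Finally, $\rho=(4K)^{1/(K-1)}n^{1/(2K-2)}\le8n^{1/(2K-2)}$.

**Part 3.** By (5) and $\varepsilon_k\le1/4$, each Chase round adds at least $\varepsilon_k\mathbf 1\{I_t\ne j\}+\sigma_t/2\ge0$ to $r(j)+S$. Each Favor round adds at least $-\varepsilon_1$. On $W$, the Chase rounds add at least $\min\{M/2,\ \varepsilon_KL/2\}\ge L/(32\rho)$ in total. Therefore
$$\overline{\mathcal R}_T\ge\frac1{8K}\cdot\frac L{32\rho}-\varepsilon_1T\ge\frac T{512K^2\rho}-\frac T{4\rho^K}.\qquad∎$$

## B Proofs of Theorem 4 and Proposition 5

**Proof of Theorem 4.** Put $n=\lceil K^{1/3}(T/\lambda)^{2/3}\rceil\le T$ and $q=n/T$. As in [3], run Tsallis-INF until it has made $n$ switches. In the second phase, two new, independent copies of Tsallis-INF play against each other, following the sparring method of [1].

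The second phase consists of episodes. At the start of episode $e$, the first copy draws an arm $a_e$ and the second draws an arm $J_e$. Each round is independently declared the last of the episode with probability $q$. In the other rounds, play $a_e$. In the last round, draw a fair sign $\xi$, and play $a_e$ if $\xi=1$ and $J_e$ otherwise. If the observed loss is $\ell$, give the loss $(1+\xi\ell)/2$ to the first copy and $(1-\xi\ell)/2$ to the second.

For the analysis, extend the game past $T$ with zero losses, and condition on the history before episode $e$. Let $d_s(i,j)$ be the expected value of $\mu(i)-\mu(j)$ in round $s$ of the episode, when $i$ was played in its first $s-1$ rounds. Define
$$A_e(i,j)=\sum_{s\ge1}q(1-q)^{s-1}d_s(i,j).$$
The arm $J_e$ is not played before the last round, so it affects none of these means. Given $(a_e,J_e)$, the two copies therefore have expected losses $\frac12\pm\frac14A_e(a_e,J_e)$.

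Apply the adversarial bound for Tsallis-INF to the first $n$ episodes. At most $1+\mathrm{Bin}(T,q)$ episodes start by time $T$, so at most $1+\sqrt n$ further episodes contribute in expectation. Hence, for some $V=O(\sqrt{Kn})$ and every $j$,
$$\mathbb E\sum_e\big(A_e(a_e,J_e)-A_e(j,J_e)\big)\le V,\qquad\mathbb E\sum_e\big(A_e(a_e,j)-A_e(a_e,J_e)\big)\le V.\tag{8}$$

In the oblivious regime, $A_e(a_e,j)=A_e(a_e,J_e)-A_e(j,J_e)$, so $\mathbb E\sum_eA_e(a_e,j)\le V$ for every $j$. In the dominant-arm regime, $A_e(i^\star,J_e)\le0$, so adding the two inequalities in (8) gives $\mathbb E\sum_eA_e(a_e,i^\star)\le2V$.

Given $(a_e,J_e)$, the expected regret of the episode against $j$ is
$$\frac{A_e(a_e,j)}q-\frac{A_e(a_e,J_e)}2=\Big(\frac1q-\frac12\Big)A_e(a_e,j)+\frac12\big(A_e(a_e,j)-A_e(a_e,J_e)\big).$$
So in both regimes the second phase has regret at most $2V/q=O(T\sqrt{K/n})=O(\lambda n)$. Each episode has at most two switches. The expected cost of the phase, conditionally on being reached, is therefore $O(\lambda n)$.

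The rest is the argument of [3]. Let $S^{(1)}\le n$ count the switches of the first phase, and let $R^{(1)}$ be its pseudo-regret. The second phase is reached with probability at most $\mathbb ES^{(1)}/n$, so
$$\overline{\mathcal R}_T^\lambda\le R^{(1)}+O(\lambda\,\mathbb ES^{(1)}).$$
Since $R^{(1)}=O(\sqrt{KT})$, this is $O((\lambda K)^{1/3}T^{2/3})$.

With a dominant arm, regret increments are nonnegative, so stopping Tsallis-INF can only reduce its regret. If $\Delta_{\min}>0$, this gives $R^{(1)}=O(\sum_{j\ne i^\star}\Lambda/\Delta_j)$. Also $\mathbb ES^{(1)}\le1+2R^{(1)}/\Delta_{\min}$, which yields the gap-dependent bound. ∎

**Proof of Proposition 5.** The algorithm of [3] runs Tsallis-INF until it has made $3^{1/3}T^{2/3}$ switches. It then restarts Tsallis-INF on the average losses of blocks of length $B=\Theta(T^{1/3})$.

Let $\delta=1/(100T)$ and $\ell_t=(X_t,\ X_t+\delta,\ X_t+\frac14)$. Set $X_t=0$ in the first phase and $X_t=\frac12\mathbf 1\{I_{t-1}\ne3\}$ in the second. The phase is a function of past actions and the gaps are constant, so this environment is stochastically constrained.

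In the first phase, the estimated cumulative loss of arm 1 is zero, so $p_{t,1}\ge1/3$. The optimality conditions for Tsallis-INF give
$$p_{t,2}^{-1/2}-p_{t,1}^{-1/2}=\hat L_{t-1,2}/\sqrt t,$$
where $\hat L_{t-1,2}$ is the importance-weighted cumulative loss of arm 2. By induction, $\hat L_{t-1,2}\le4\delta T=0.04$ and $p_{t,2}\ge(\sqrt3+0.04)^{-2}>1/4$. So each round is a switch with probability at least $1/4$, and the first phase lasts $O(T^{2/3})$ rounds in expectation.

In the second phase, a block on arm 3 has average loss at most $\frac14+\frac1{2B}$. A block on another arm has average loss at least $\frac12-\frac1{2B}$. For $B\ge8$ the difference is at least $1/8$. By the adversarial bound for Tsallis-INF, the expected number of blocks spent away from arm 3 is $O(\sqrt{T/B})$. Thus arm 3 is played for $T-O(T^{2/3})$ rounds in expectation, and each of these adds $1/4$ to the regret against arm 1. ∎
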